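# Mann Subgradient-like Extragradient Rules for Continuous Asymptotically Pseudocontractive Mappings, with an Exact Criterion on the Exponents in the Uniformly Lipschitzian Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, we seek a solution of a pseudomonotone variational inequality that is also a common fixed point of countably many continuous asymptotically pseudocontractive mappings with known constants. We assume that such a point exists and that the cost operator is uniformly continuous on bounded feasible sets, with a weakly lower semicontinuous norm. We give a strongly convergent rule that makes finitely many evaluations per iteration and needs no Lipschitz condition, equicontinuity of powers or asymptotic regularity for the mappings. It even suffices to control the powers $T^{m_k}$ along a sequence $(m_k)$ that is not rigid, provided that the sequence has a recurring gap or that $T$ is uniformly Lipschitzian. For every rigid sequence, in contrast, there are constants for which no deterministic method solves all uniformly Lipschitzian instances, even in the sense of weak convergence.

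**Keywords:** subgradient-like extragradient rule; pseudomonotone variational inequality; common fixed point problem; asymptotically pseudocontractive mapping; rigidity sequence

**MSC:** 47H09; 47J25; 47J20; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $\mathrm{Fix}(T)$ for the set of fixed points of $T:C\to C$ and $\mathrm{Lip}(T)$ for its least Lipschitz constant. The mapping is *asymptotically nonexpansive* [2] if $\mathrm{Lip}(T^n)\le 1+\psi_n$ with $\psi_n\to0$. For $A:H\to H$, put
$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\}.$$

Korpelevich's extragradient method [3] finds a point of this set with two projections onto $C$ per iteration. Censor, Gibali and Reich [4] replaced one of them by a projection onto a half-space. Reich et al. [5] treated non-Lipschitz operators by combining a line search with the viscosity technique of Moudafi [6]. Ceng, Shehu and Yao [1] then added an asymptotically nonexpansive mapping $T$ and nonexpansive mappings $T_1,\dots,T_N$. Their rule uses a contraction $f:C\to C$ and reads as follows.

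**Algorithm 1** (see [1], Algorithm 3). **Initialization:** Choose $\mu>0$, $l\in(0,1)$, $\lambda\in(0,1/\mu)$ and $u_1\in C$.

**Step 1.** Put $w_n=(1-\sigma_n)u_n+\sigma_nT^nu_n$.

**Step 2.** Put $y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n$. Let $\zeta_n$ be the largest $\zeta\in\{1,l,l^2,\dots\}$ such that
$$\langle Aw_n-A(w_n-\zeta r_n),r_n\rangle\le\tfrac{\mu}{2}\|r_n\|^2. \tag{1}$$
Put $t_n=w_n-\zeta_nr_n$ and $z_n=P_{D_n}w_n$, where
$$D_n=\{x\in C:h_n(x)\le0\},\qquad h_n(x)=\langle At_n,x-w_n\rangle+\tfrac{\zeta_n}{2\lambda}\|r_n\|^2 .$$

**Step 3.** Put $u_{n+1}=\alpha_nf(u_n)+\beta_nu_n+\gamma_nT_{n\bmod N}z_n$.

Theorem 1 of [1] states that $u_n$ converges strongly to the point $u^*=P_\Omega f(u^*)$, where $\Omega\neq\emptyset$ is the set of common solutions. Besides the usual conditions on the parameters, it assumes that $\psi_n/\alpha_n\to0$ and $T^nu_n-T^{n+1}u_n\to0$. Recent work on related schemes weakens the conditions on the cost operator [7] or admits countably many constraints [8]. Our subject is the class of admissible mappings $T$.

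Let $\mathbf m=(m_k)_{k\ge1}$ be a sequence of positive integers. We call $T:C\to C$ *asymptotically pseudocontractive along* $\mathbf m$ if there are numbers $\psi_k\ge0$ with $\psi_k\to0$ and
$$\langle T^{m_k}x-T^{m_k}y,x-y\rangle\le(1+\psi_k)\|x-y\|^2\qquad\forall x,y\in C,\ k\ge1. \tag{2}$$
For $m_k=k$ this is the class of *asymptotically pseudocontractive* mappings of Schu [9]. It contains the asymptotically nonexpansive mappings. For $m_k\equiv1$ it is the class of pseudocontractions.

The convergence theorems of Schu [9] and of Yao, Postolache and Kang [11], as well as the demiclosedness principle of Zhou [10], assume in addition that $\sup_n\mathrm{Lip}(T^n)<\infty$. To our knowledge, uniform control of this kind has been dropped only under extra hypotheses, such as a strong form of (2) that makes the fixed point unique. Conditions on a subsequence of the powers are familiar in existence theory, where they are combined with asymptotic regularity [12]. We therefore ask whether continuity of $T$ is enough, and which powers have to be controlled.

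Keeping the assumptions of [1] on $A$ and assuming $\Omega\ne\emptyset$, we prove the following.

- A modification of Algorithm 1 converges strongly to $u^*$ for countably many merely continuous asymptotically pseudocontractive mappings whose constants $\psi_k$ are known (Theorem 1).
- The same holds if (2) is known only along a sequence $\mathbf m$ that is not rigid, provided that $\mathbf m$ has a recurring gap or that $T$ is uniformly Lipschitzian. Both notions for sequences are defined in Section 2.
- If $\mathbf m$ is rigid, then for suitable $\psi_k\to0$ no deterministic method solves all uniformly Lipschitzian instances (Theorem 3). Thus the condition on $\mathbf m$ is exact in both cases (Corollary 1).

Section 2 collects definitions and known facts. Section 3 contains the algorithm, its convergence analysis and the impossibility theorem. Section 4 gives examples that the results of [1,9–11] do not cover.

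## 2. Preliminaries

A mapping $S$ is

(a) *pseudomonotone* if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$;

(b) *pseudocontractive* if $\langle Sx-Sy,x-y\rangle\le\|x-y\|^2$;

(c) *uniformly Lipschitzian* if it is a self-mapping with $\sup_n\mathrm{Lip}(S^n)<\infty$.

For $u\in H$ and $x\in C$ we have
$$\langle u-P_Cu,x-P_Cu\rangle\le0,\qquad\|P_Cu-x\|^2\le\|u-x\|^2-\|u-P_Cu\|^2 .$$

**Lemma 1** (see [13]). *If $A$ is continuous and pseudomonotone on $C$, then $z\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

**Lemma 2** (see [14]). *Let $\Gamma_n\ge0$ and $\Gamma_{n+1}\le(1-\varsigma_n)\Gamma_n+\varsigma_nb_n$, where $\varsigma_n\in[0,1]$, $\sum\varsigma_n=\infty$ and $\limsup b_n\le0$. Then $\Gamma_n\to0$.*

**Lemma 3** (see [15]). *Let $Q:C\to C$ be continuous and pseudocontractive. For each $x_0\in C$ there is a continuously differentiable curve $\xi:[0,\infty)\to C$ with $\xi(0)=x_0$ and $\xi'=Q\xi-\xi$.*

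**Lemma 4** (Herglotz; see [16]). *Every positive definite sequence $(c(n))_{n\in\mathbb Z}$ has the form $c(n)=\int\omega^n\,d\nu(\omega)$ for a finite positive Borel measure $\nu$ on the unit circle.*

We call $\mathbf m$ *rigid* if some finite positive Borel measure $\nu$ on the unit circle, not concentrated at $1$, satisfies
$$\int|\omega^{m_k}-1|^2\,d\nu(\omega)\to0. \tag{3}$$
This is the notion of a rigidity sequence from ergodic theory [17,18], except that we allow $\nu$ to have atoms.

We say that $\mathbf m$ has a *recurring gap* if there is an integer $d\ge1$ such that, for infinitely many $k$, either $m_{k+1}=m_k+d$ or $m_k=d$.

**Lemma 5.** *If an integer $g\ge2$ divides $m_k$ for all large $k$, then $\mathbf m$ is rigid. For sequences with a recurring gap, the converse holds. The squares are not rigid, and the Fibonacci numbers are rigid.*

**Proof.** For the first claim, take the Dirac measure at $e^{2\pi i/g}$.

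Given $\nu$, the function $|n|_\nu=\|\omega^n-1\|_{L^2(\nu)}$ is even and subadditive on $\mathbb Z$. So (3) and a recurring gap $d$ give $|d|_\nu=0$. Then $\nu$ is carried by the $d$th roots of unity and has an atom $\omega\ne1$. By (3), the order of $\omega$ divides $m_k$ for all large $k$.

For the squares, (3) and the identity $(k+1)^2-2k^2+(k-1)^2=2$ give $|2|_\nu=0$. Then $\nu$ has an atom at $-1$, which contradicts (3) for odd $k$.

For the Fibonacci numbers $F_k$ and the golden ratio $\varphi$, we have $\varphi F_k-F_{k+1}\to0$. Take the Dirac measure at $e^{2\pi i\varphi}$. □

Thus the constant sequence $1$, the positive integers and the odd numbers have a recurring gap and are not rigid. The same is true of the primes, by Zhang's theorem on bounded gaps [19].

## 3. Our Contributions

We work under the following assumptions.

**(C1)** $A:H\to H$ is continuous and pseudomonotone on $H$ and uniformly continuous on bounded subsets of $C$. Moreover, $\|Az\|\le\liminf\|Ax_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup z$.

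**(C2)** $\{T_i\}_{i\in\mathcal I}$ is a nonempty finite or countable family of continuous self-mappings of $C$. Each $T_i$ satisfies (2) along a non-rigid sequence $\mathbf m_i=(m_{i,k})_k$ with constants $\psi_{i,k}\to0$ as $k\to\infty$. For each $i$, at least one of the following holds:

- (a) $\mathbf m_i$ has a recurring gap;
- (b) $T_i$ is uniformly Lipschitzian.

**(C3)** $\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i\in\mathcal I}\mathrm{Fix}(T_i)\ne\emptyset$, and $f:C\to C$ is a contraction with constant $\varrho\in[0,1)$.

**(C4)** $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\gamma_n>0$.

Condition (C1) is the hypothesis on $A$ used in [1], where the proof of Lemma 9 also applies pseudomonotonicity and continuity at points outside $C$.

By deleting finitely many terms of each sequence and enlarging the constants, we may assume that $0<\psi_{i,k}\le1/4$. List the pairs $(i,k)$ as $s=1,2,\dots$, and put
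$$S_s=T_i^{m_{i,k}},\qquad\theta_s=\psi_{i,k},\qquad\kappa=\frac{1-\varrho}{8}.$$

**Algorithm 2. Initialization:** Choose $\mu,l,\lambda,u_1$ as in Algorithm 1, and positive integers $\bar s_n\to\infty$, which may grow arbitrarily slowly.

**Step 1.** For each $s\le\bar s_n$, find $x_{n,s}\in C$ such that
$$\|2x_{n,s}-u_n-S_sx_{n,s}\|\le\alpha_n^2, \tag{4}$$
and put $\sigma_{n,s}=\min\{1,\kappa\alpha_n/\theta_s\}$. Let $s_n$ be the first index that attains
$$E_n=\max_{s\le\bar s_n}\sigma_{n,s}\|x_{n,s}-u_n\|^2 .$$
With $\sigma_n=\sigma_{n,s_n}$, put $w_n=(1-\sigma_n)u_n+\sigma_nx_{n,s_n}$.

**Step 2.** Compute $z_n$ from $w_n$ by Step 2 of Algorithm 1.

**Step 3.** Put $u_{n+1}=\alpha_nf(u_n)+\beta_nw_n+\gamma_nz_n$.

Inequality (4) describes an inexact resolvent. Resolvents of continuous pseudocontractions go back to Martin [15] and Deimling [20], and the choice of $s_n$ is a weighted form of the classical remotest-set control.

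The next lemma, applied to $Qx=\frac12(u_n+S_sx)$, shows that finitely many explicit Mann steps produce a point satisfying (4). Its first assertion is known [20].

**Lemma 6.** *Let $Q:C\to C$ be continuous, with $\langle Qx-Qy,x-y\rangle\le q\|x-y\|^2$ for some $q<1$ and all $x,y\in C$. Then $Q$ has a unique fixed point. Given $x_0\in C$ and $\epsilon>0$, compute successively for $N=1,2,\dots$ the points*
$$v_0=x_0,\qquad v_{j+1}=(1-\tfrac1N)v_j+\tfrac1NQv_j\quad(0\le j<N^2).$$
*After finitely many steps, one of these points satisfies $\|v_j-Qv_j\|\le\epsilon$.*

**Proof.** Put $B=I-Q$, and let $\xi$ be given by Lemma 3. For $h>0$, strong monotonicity of $B$ gives
$$\|\xi(t+h)-\xi(t)\|\le e^{-(1-q)t}\|\xi(h)-\xi(0)\|.$$
Divide by $h$ and let $h\downarrow0$ to obtain $\|B\xi(t)\|\le e^{-(1-q)t}\|Bx_0\|$. Hence $\xi(t)$ converges to a zero of $B$, and this zero is unique.

Choose an integer $\tau\ge1$ with $\|B\xi(\tau)\|<\epsilon$. Since $\xi([0,\tau])$ is compact, there are $\rho\in(0,1]$ and $M>0$ such that $\|Bx\|\le M$ for all $x\in C$ within distance $\rho$ of this set.

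Let $N\ge\tau$, $h=1/N$ and $e_j=v_j-\xi(jh)$. Because $\xi'$ is uniformly continuous on $[0,\tau]$, for $j<\tau N$ we have
$$e_{j+1}=e_j-h\big(Bv_j-B\xi(jh)\big)+h\delta_j,\qquad\|\delta_j\|\le\delta(h),$$
where $\delta(h)\to0$ as $h\to0$. If $\|e_j\|\le\rho$, monotonicity of $B$ yields
$$\|e_{j+1}\|^2\le\|e_j\|^2+h\eta(h),\qquad\eta(h)=2\delta(h)+h(2M+\delta(h))^2 .$$
For large $N$ we have $\tau\eta(h)\le\rho^2$. Induction then gives $\|e_j\|^2\le jh\eta(h)$ for all $j\le\tau N$. So $v_{\tau N}\to\xi(\tau)$ as $N\to\infty$, and $\|Bv_{\tau N}\|<\epsilon$ for large $N$. □

Let $S:C\to C$ be continuous, with $\langle Sx-Sy,x-y\rangle\le(1+\theta)\|x-y\|^2$ and $0\le\theta\le1/4$. By Lemma 6, each $u\in C$ determines a unique point $Ju\in C$ with $2Ju=u+SJu$. We call $J$ the resolvent of $S$. It fixes every fixed point of $S$.

**Lemma 7.** *For $u,u',x\in C$,*
$$\|Ju-Ju'\|^2+\|(u-Ju)-(u'-Ju')\|^2\le(1+4\theta)\|u-u'\|^2, \tag{5}$$
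$$\|x-Ju\|\le2\|2x-u-Sx\|. \tag{6}$$

**Proof.** The mapping $2I-S$ is strongly monotone with modulus $1-\theta\ge3/4$, and it sends $Ju$ to $u$. This gives (6) and $\|Ju-Ju'\|\le\frac43\|u-u'\|$.

Put $a=Ju-Ju'$ and $b=(u-Ju)-(u'-Ju')$. Since $u-Ju=(I-S)Ju$, we have $\langle a,b\rangle\ge-\theta\|a\|^2$. Therefore
$$\|a\|^2+\|b\|^2\le\|a+b\|^2+2\theta\|a\|^2\le(1+4\theta)\|u-u'\|^2 .\qquad\square$$

In the next two lemmas, $T$ is one of the mappings $T_i$, with exponents $m_k$ and constants $\psi_k$. Let $J_k$ be the resolvent of $T^{m_k}$, and put
$$K=\{z\in C:J_kz\to z\}.$$
Clearly $\mathrm{Fix}(T)\subset K$. By (5), $\mathrm{Lip}(J_k)\le1+2\psi_k$.

**Lemma 8.**

(i) *A point $z\in C$ lies in $K$ if and only if there are $\hat z_k\in C$ with $\hat z_k\to z$ and $T^{m_k}\hat z_k\to z$.*

(ii) *The set $K$ is closed and convex, and $T(K)\subset K$.*

(iii) *If $v_n\in C$, $v_n\rightharpoonup z$ and $\lim_k\limsup_n\|v_n-J_kv_n\|=0$, then $z\in K$.*

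**Proof.** (i) If $z\in K$, take $\hat z_k=J_kz$. Then $T^{m_k}\hat z_k=2\hat z_k-z\to z$. Conversely, given such points, (6) shows that $\hat z_k-J_kz\to0$.

(ii) Closedness follows from the uniform bound on $\mathrm{Lip}(J_k)$. Let $p,p'\in K$, $t\in[0,1]$ and $z=(1-t)p+tp'$. Then $\limsup_k\|J_kz-p\|\le\|z-p\|$, and likewise for $p'$. Hence
$$\|J_kz-z\|^2=(1-t)\|J_kz-p\|^2+t\|J_kz-p'\|^2-t(1-t)\|p-p'\|^2\to0 .$$
Finally, let $z\in K$ and take $\hat z_k$ from (i). Continuity gives $T\hat z_k\to Tz$ and $T^{m_k}T\hat z_k=T(T^{m_k}\hat z_k)\to Tz$. So $Tz\in K$.

(iii) We use Opial's argument [21]. Put $\rho=\limsup_n\|v_n-z\|$ and $\delta_k=\limsup_n\|v_n-J_kv_n\|$. Weak convergence gives
$$\rho^2+\|z-J_kz\|^2=\limsup_n\|v_n-J_kz\|^2\le\big(\delta_k+(1+2\psi_k)\rho\big)^2 .$$
Let $k\to\infty$. □

The next lemma is the main point of the analysis. Without equicontinuity, one cannot pass from $T^{m_k}\hat z_k\to z$ to $T^{m_k}z\to z$ at a single point. We use the convexity and invariance of the whole set $K$ instead.

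**Lemma 9.** $K=\mathrm{Fix}(T)$.

**Proof.** We consider two cases.

**Case 1.** *The sequence $\mathbf m$ has a recurring gap $d$.*

We first observe that, for an integer $r\ge0$,
$$\langle x-T^rx,x-z\rangle\ge0\quad\forall x,z\in K\qquad\Longrightarrow\qquad T^r=I\text{ on }K. \tag{7}$$
Indeed, for $z\in K$ and $t\in(0,1)$, the point $x=z+t(T^rz-z)$ lies in $K$ by Lemma 8(ii). Substitute it, divide by $t$, and let $t\downarrow0$. This gives $-\|T^rz-z\|^2\ge0$.

Next we show that $T^d=I$ on $K$. Let $x,z\in K$, with sequences $\hat x_k,\hat z_k$ as in Lemma 8(i). If $m_k=d$ for infinitely many $k$, then $T^dx=x$ by continuity. Otherwise $m_{k+1}=m_k+d$ for infinitely many $k$. Along these indices,
$$T^{m_{k+1}}\hat x_k=T^d(T^{m_k}\hat x_k)\to T^dx,\qquad T^{m_{k+1}}\hat z_{k+1}\to z .$$
Apply (2), with index $k+1$, to $\hat x_k$ and $\hat z_{k+1}$. In the limit,
$$\langle T^dx-z,x-z\rangle\le\|x-z\|^2 .$$
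This is the hypothesis of (7) for $r=d$. So $T^d=I$ on $K$.

Let $g$ be the least positive integer with $T^g=I$ on $K$. Suppose that $0\le r<g$ and that $m_k\equiv r\pmod g$ for infinitely many $k$. For these $k$ and all $x\in K$, we have $T^{m_k}x=T^rx$. Apply (2) to $x$ and $\hat z_k$ and pass to the limit. This gives the hypothesis of (7), so $T^r=I$ on $K$, and minimality forces $r=0$.

Thus $g$ divides $m_k$ for all large $k$. Since $\mathbf m$ is not rigid, Lemma 5 gives $g=1$.

**Case 2.** *The sequence $\mathbf m$ has no recurring gap.*

Then $m_k\to\infty$, and by (C2) there is $L\ge1$ with $\mathrm{Lip}(T^n)\le L$ for all $n$. Let $z\in K$ and put $o_j=T^jz$. This orbit is bounded because $T$ has a fixed point. By Lemma 8(i),
$$\|o_{m_k}-z\|\le L\|z-\hat z_k\|+\|T^{m_k}\hat z_k-z\|\to0 .$$
Consequently,
$$\sup_j\|o_{j+m_k}-o_j\|\le L\|o_{m_k}-z\|\to0. \tag{8}$$
For fixed $j$ and $m_k\ge j$, we also have $\|o_{m_k+1}-o_{m_k}\|\le L\|o_{j+1}-o_j\|$. Letting $k\to\infty$ gives
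$$\|Tz-z\|\le L\|o_{j+1}-o_j\|\qquad\forall j\ge0. \tag{9}$$

Let $\mathrm{LIM}$ be a Banach limit, and put $c(n)=\mathrm{LIM}_j\langle o_{j+|n|},o_j\rangle$. This sequence is real and even. For real numbers $a_0,\dots,a_P$, shift invariance gives
$$\sum_{p,p'}a_pa_{p'}c(p-p')=\mathrm{LIM}_j\Big\|\sum_pa_po_{j+p}\Big\|^2\ge0 .$$
So $c$ is positive definite. For $n\ge0$, the measure $\nu$ of Lemma 4 satisfies
$$\int|\omega^n-1|^2d\nu=2c(0)-2c(n)=\mathrm{LIM}_j\|o_{j+n}-o_j\|^2 .$$
By (8), $\nu$ satisfies (3). Since $\mathbf m$ is not rigid, $\nu$ is concentrated at $1$. Hence $\mathrm{LIM}_j\|o_{j+1}-o_j\|^2=0$, and (9) gives $Tz=z$. □

The following facts about Step 2 are essentially contained in [1,5]. We include the proof for completeness.

**Lemma 10.** *Step 2 is well defined, and*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\|z_n-w_n\|^2\qquad\forall p\in\mathrm{VI}(C,A). \tag{10}$$
*If $w_n\rightharpoonup z$ and $z_n-w_n\to0$ along a subsequence, then $z\in\mathrm{VI}(C,A)$.*

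**Proof.** If $r_n=0$, then (1) holds with $\zeta=1$. Otherwise it holds for small $\zeta$ by continuity.

The projection inequality gives $\langle Aw_n,r_n\rangle\ge\|r_n\|^2/\lambda$. By (1), $\langle At_n,r_n\rangle\ge(1/\lambda-\mu/2)\|r_n\|^2$. For $p\in\mathrm{VI}(C,A)$, Lemma 1 gives $\langle At_n,p-t_n\rangle\le0$. Therefore
$$h_n(p)\le-\tfrac{\zeta_n}{2}\big(\tfrac1\lambda-\mu\big)\|r_n\|^2\le0 .$$
So $p\in D_n$, and (10) follows.

Now restrict $n$ to the given subsequence. By uniform continuity and the convexity of $C$, the operator $A$ is bounded on bounded subsets of $C$. Hence $Aw_n$, $y_n$, $r_n$ and $At_n$ are bounded. From $h_n(z_n)\le0$ we get
$$\zeta_n\|r_n\|^2\le2\lambda\|At_n\|\,\|z_n-w_n\|\to0 .$$
Suppose that $\|r_n\|\ge\delta>0$ along a further subsequence. Then $\zeta_n\to0$ along it, so the trial value $\zeta_n/l$ was rejected for large $n$. This implies
$$\|Aw_n-A(w_n-\zeta_nr_n/l)\|>\mu\delta/2,$$
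contrary to uniform continuity. Thus $r_n\to0$.

For $x\in C$, the projection inequality now gives
$$\langle Aw_n,x-w_n\rangle\ge\lambda^{-1}\langle r_n,x-y_n\rangle-\langle Aw_n,r_n\rangle\to0 .$$
If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Aw_n\|>0$ by (C1). For large $n$, put
$$x_n=x+\max\{0,-\langle Aw_n,x-w_n\rangle\}\frac{Aw_n}{\|Aw_n\|^2}.$$
Then $x_n\to x$ and $\langle Aw_n,x_n-w_n\rangle\ge0$. Pseudomonotonicity gives $\langle Ax_n,x_n-w_n\rangle\ge0$, and so $\langle Ax,x-z\rangle\ge0$. Lemma 1 completes the proof. □

**Theorem 1.** *Assume (C1)–(C4). Each iteration of Algorithm 2 can be carried out with finitely many evaluations of $A$ and of the mappings $T_i$. The sequence $\{u_n\}$ converges strongly to the unique $u^*\in\Omega$ such that*
$$\langle(I-f)u^*,p-u^*\rangle\ge0\qquad\forall p\in\Omega. \tag{11}$$

**Proof.** The first assertion follows from Lemmas 6 and 10. By Lemmas 1, 8 and 9, $\Omega$ is closed and convex. So the contraction $P_\Omega f$ has a unique fixed point $u^*$, which is characterized by (11).

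Put $\Gamma_n=\|u_n-u^*\|^2$ and $\phi(x)=\langle f(u^*)-u^*,x-u^*\rangle$. From now on, $J_s$ denotes the resolvent of $S_s$. By (4) and (6),
$$\|x_{n,s}-J_su_n\|\le2\alpha_n^2. \tag{12}$$

**Step 1.** *The iterates are bounded.*

Put $\bar x_n=J_{s_n}u_n$ and $\bar w_n=(1-\sigma_n)u_n+\sigma_n\bar x_n$. Use (5) with $u'=u^*$, the convexity of $\|\cdot\|^2$, and the bound $\sigma_n\theta_{s_n}\le\kappa\alpha_n$. We obtain
$$\|\bar w_n-u^*\|^2\le(1+4\kappa\alpha_n)\Gamma_n-\sigma_n\|u_n-\bar x_n\|^2. \tag{13}$$
By (10), (12) and (13),
$$\|z_n-u^*\|\le\|w_n-u^*\|\le(1+2\kappa\alpha_n)\|u_n-u^*\|+2\alpha_n^2 .$$
Since $1-\varrho=8\kappa$, it follows that
$$\|u_{n+1}-u^*\|\le(1-6\kappa\alpha_n)\|u_n-u^*\|+\alpha_n\big(\|f(u^*)-u^*\|+2\big).$$
By induction, $\{u_n\}$ is bounded. So are $\{w_n\}$, $\{z_n\}$ and, by (5), $\{\bar x_n\}$.

**Step 2.** *There is $M>0$ such that*
$$\Gamma_{n+1}\le(1-4\kappa\alpha_n)\Gamma_n+\alpha_nb_n, \tag{14}$$
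*where*
$$b_n=2\phi(u_{n+1})+M\alpha_n-\frac{(1-\alpha_n)E_n+\gamma_n\|z_n-w_n\|^2}{\alpha_n}.$$

By (12) and Step 1, replacing $\bar w_n$ and $\bar x_n$ in (13) by $w_n$ and $x_{n,s_n}$ changes each side by $O(\alpha_n^2)$. Hence, for some $M>0$,
$$\|w_n-u^*\|^2\le(1+4\kappa\alpha_n)\Gamma_n-E_n+M\alpha_n^2 .$$
The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, convexity and (10) give
$$\begin{aligned}
\Gamma_{n+1}&\le\|\alpha_n(f(u_n)-f(u^*))+\beta_n(w_n-u^*)+\gamma_n(z_n-u^*)\|^2+2\alpha_n\phi(u_{n+1})\\
&\le\alpha_n\varrho\Gamma_n+(1-\alpha_n)\|w_n-u^*\|^2-\gamma_n\|z_n-w_n\|^2+2\alpha_n\phi(u_{n+1}).
\end{aligned}$$
Since $\alpha_n\varrho+(1-\alpha_n)(1+4\kappa\alpha_n)\le1-4\kappa\alpha_n$, this proves (14).

**Step 3.** *We have $\limsup b_n\le0$.*

Suppose that $b_n\ge\delta>0$ along a subsequence, and restrict $n$ to it. We may assume that $u_n\rightharpoonup z\in C$. The numbers $\phi(u_{n+1})$ are bounded, so (C4) gives $M'>0$ such that, for large $n$,
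$$E_n+\|z_n-w_n\|^2\le M'\alpha_n. \tag{15}$$
As $\|w_n-u_n\|^2\le E_n$, we obtain $w_n-u_n\to0$, $z_n-w_n\to0$ and $u_{n+1}-u_n\to0$. By Lemma 10, $z\in\mathrm{VI}(C,A)$.

Fix $s$. For large $n$ we have $s\le\bar s_n$ and $\sigma_{n,s}=\kappa\alpha_n/\theta_s$. The definition of $E_n$ and (15) then give
$$\|x_{n,s}-u_n\|^2\le M'\theta_s/\kappa. \tag{16}$$
By (12),
$$\limsup_n\|u_n-J_su_n\|\le\sqrt{M'\theta_s/\kappa}.$$
The constant $M'$ does not depend on $s$. For each fixed $i$, the right-hand side therefore tends to $0$ as $s$ runs through the pairs $(i,k)$ with $k\to\infty$. Lemmas 8(iii) and 9 give $z\in\mathrm{Fix}(T_i)$.

Thus $z\in\Omega$. By (11), $\delta\le\lim2\phi(u_{n+1})=2\phi(z)\le0$, a contradiction.

**Step 4.** Apply Lemma 2 to (14) with $\varsigma_n=4\kappa\alpha_n$. This gives $u_n\to u^*$. □

When the selected powers are nearly nonexpansive, no inner loop is needed.

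**Theorem 2.** *Assume (C1)–(C4), and suppose that $\mathrm{Lip}(S_s)\le1+\theta_s$ for all $s$. Then Theorem 1 remains true if (4) is replaced by $x_{n,s}=\frac12(u_n+S_su_n)$.*

**Proof.** By the parallelogram law,
$$\|x_{n,s}-u^*\|^2+\|u_n-x_{n,s}\|^2=\tfrac12\Gamma_n+\tfrac12\|S_su_n-u^*\|^2\le(1+4\theta_s)\Gamma_n .$$
So Steps 1 and 2 of the preceding proof hold with $\bar x_n=x_{n,s_n}$. By (6),
$$\|u_n-J_su_n\|\le2\|u_n-S_su_n\|=4\|u_n-x_{n,s}\|.$$
Together with (16), this replaces the use of (12) in Step 3. □

We now show that rigid sequences must be excluded, whatever algorithm is used. By a *method* we mean a deterministic rule that, given the answers received so far, either requests the value of $T$ at one point or announces its next iterate. It may know all the data other than $T$, and there is no restriction on its memory or computing power. A run that announces only finitely many iterates counts as not converging. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [22].

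**Theorem 3.** *Let $\mathbf m$ be rigid and let $\varepsilon>0$. There are a separable real Hilbert space $H$, an orthogonal projection $T_1$ on $H$, and numbers $\psi_k\ge0$ with $\psi_k\to0$ that have the following property. For every method there is a mapping $T:H\to H$ such that*

(i) *$\mathrm{Lip}(T^n)\le1+\varepsilon$ for all $n$, and $\mathrm{Lip}(T^{m_k})\le1+\psi_k$ for all $k$;*

(ii) *$\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(T_1)$ is nonempty;*

(iii) *the iterates of the method do not converge weakly to a point of $\Omega$.*

*This is an instance of the common solution problem with $C=H$ and $A=0$.*

**Proof.** **Step 1.** *The family of mappings.*

Take $\nu$ as in (3). After removing the point $1$ and normalizing, we may assume that $\nu$ is a probability measure with $\nu(\{1\})=0$. Let $Y$ be the complex space $L^2(\nu)$, regarded as a real Hilbert space. Let $U$ be multiplication by $\omega$, and let $v$ be the constant function $1$. Then $U$ is a linear isometry with no nonzero fixed vector, and $U^{m_k}v\to v$. Put
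$$H=\ell^2\oplus Y,\qquad T_1(x,y)=(x,0),\qquad\psi_k=\tfrac\varepsilon2\|v-U^{m_k}v\| .$$

For an $(\varepsilon/2)$-Lipschitz function $\chi:\ell^2\to\mathbb R$, define
$$T_\chi(x,y)=\big(x,\ \chi(x)v+U(y-\chi(x)v)\big).$$
By induction,
$$T_\chi^n(x,y)=\big(x,\ U^ny+\chi(x)(v-U^nv)\big).$$
Hence $\mathrm{Lip}(T_\chi^n)\le1+\frac\varepsilon2\|v-U^nv\|$, which gives (i). The fixed points of $T_\chi$ are the points $(x,\chi(x)v)$, so
$$\Omega=\{(x,0):\chi(x)=0\}.$$
The value $T_\chi(x,y)$ depends on $\chi$ only through $\chi(x)$.

**Step 2.** *The functions $\chi$.*

Fix a unit vector $e\in\ell^2$, and put $\rho_j=8^{-j}$. A *chain* is a finite or infinite sequence $c_1,c_2,\dots$ in $\ell^2$ such that $c_{j+1}-c_j\perp e$ and $\|c_{j+1}-c_j\|=\rho_j/2$. Its $j$th bump is the $1$-Lipschitz function
$$x\mapsto\max\big\{0,\min\{\rho_j,\ 2\rho_j-\|x-c_j\|\}\big\}.$$
Take a positive chain with $c_1=e$ and a negative chain with $c_1=-e$. Let $b$ be the sum of all the bumps of both chains, and put $\chi=\frac\varepsilon2(\frac17-b)$.

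The closed ball of radius $2\rho_{j+1}$ about $c_{j+1}$ lies in the open ball of radius $\rho_j$ about $c_j$. The supports of the two chains are disjoint. Hence the shells $\{\rho_j\le\|x-c_j\|\le2\rho_j\}$ are pairwise disjoint. Each bump is locally constant off its shell, so every finite sum of bumps is locally, and hence globally, $1$-Lipschitz. Therefore $b$ is $1$-Lipschitz.

Since $\sum\rho_j=1/7$, the zeros of $\chi$ are exactly the limits of the infinite chains. Such a limit $x$ has $\langle x,e\rangle=1$ for the positive chain and $\langle x,e\rangle=-1$ for the negative chain.

**Step 3.** *The adversary.*

Start with the two chains of length one, and answer each request using the current $\chi$. Call the current state *negative* if the latest announced iterate $u$ satisfies $\langle u,(e,0)\rangle<0$, and *positive* otherwise.

After each action of the method, extend the chain whose sign is opposite to the current state. If $c_j$ is its last point, put $c_{j+1}=c_j+\frac{\rho_j}{2}e'$. Here $e'$ is a unit vector orthogonal to $e$, to $c_j$, and to the first components of the finitely many points requested so far. Each of these components is at distance at least $\rho_j/2>2\rho_{j+1}$ from $c_{j+1}$. So the new bump changes no earlier answer.

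Let $\chi$ be the function defined by the final chains. At least one chain is infinite, so $T=T_\chi$ satisfies (ii). All the answers agree with this $T$, so the run just constructed is the run of the method on $T$. We may assume that it announces infinitely many iterates.

If the state changes infinitely often, any weak limit of the iterates is orthogonal to $(e,0)$ and so lies outside $\Omega$.

If the state is eventually positive, the positive chain is finite. Then the only point $p\in\Omega$ satisfies $\langle p,(e,0)\rangle=-1$, whereas $\langle u_n,(e,0)\rangle\ge0$ for large $n$. The eventually negative case is symmetric. This proves (iii). □

**Corollary 1.** *For a sequence $\mathbf m$ of positive integers, the following are equivalent.*

(i) *The sequence $\mathbf m$ is not rigid.*

(ii) *For every $H$, $C$ and nonnegative sequence $\psi_k\to0$, there is a method that converges strongly to a common solution on every solvable instance consisting of an operator $A$ satisfying (C1), finitely many nonexpansive mappings, and a uniformly Lipschitzian mapping $T$ satisfying (2).*

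*If $\mathbf m$ has a recurring gap, the equivalence also holds with "continuous" in place of "uniformly Lipschitzian".*

**Proof.** If $\mathbf m$ is not rigid, apply Theorem 1 with a constant $f$, using the exponents $1,1,\dots$ for the nonexpansive mappings. If $\mathbf m$ is rigid, apply Theorem 3. □

**Remark 1.** The results compare with earlier work as follows.

(i) Every problem covered by Theorem 1 of [1] satisfies (C1)–(C3), with $m_k=k$ for $T$ and $m_k\equiv1$ for $T_1,\dots,T_N$. Theorems 1 and 2 reach the same limit $u^*$ without assuming $T^nu_n-T^{n+1}u_n\to0$ or $\psi_n/\alpha_n\to0$.

(ii) For $m_k=k$, Theorem 1 replaces the uniform Lipschitz condition of [9–11] by continuity. The mappings need not even be bounded on bounded sets. No summability of $\{\psi_k\}$ is required.

(iii) Theorem 3 with $m_k=2k$ shows that the limiting constant $1$ in (2) cannot be raised to $1+\varepsilon$ for any $\varepsilon>0$, even for two-sided Lipschitz bounds on all powers.

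(iv) Algorithm 2 differs from Algorithm 1, and it takes the numbers $\psi_{i,k}$ and $\varrho$ as input. We do not weaken the assumptions on $A$ in any essential way, and we give no bound on the length of the inner loop. We leave open whether non-rigidity suffices when neither (a) nor (b) of (C2) holds.

## 4. Applications

We first construct a continuous asymptotically pseudocontractive mapping none of whose powers is pseudocontractive or bounded on bounded sets.

Let $X$ be the Hilbert sum of the spaces $\mathbb R^j$, $j\ge2$. Let $V_j$ be the nilpotent forward shift on $\mathbb R^j$, and put
$$W=\bigoplus_j\exp(j^{-3/2})V_j .$$
Since $V_j^n=0$ for $n\ge j$, we have $\|W^n\|\le\exp(n^{-1/2})$ and $\mathrm{Fix}(W)=\{0\}$.

For the vector $x=(\sin(\pi r/j))_{r=1}^j$, extended by zeros, we have $\|x\|^2=j/2$ and $\sum_r(x_{r+n}-x_r)^2\le\pi^2n^2/j$. Therefore
$$\langle W^nx,x\rangle\ge\exp(nj^{-3/2})\Big(1-\frac{\pi^2n^2}{j^2}\Big)\|x\|^2 .$$
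For fixed $n$ and large $j$, the right-hand side exceeds $\|x\|^2$. So no power of $W$ is pseudocontractive.

Define $R:\ell^2\to\ell^2$ by
$$(Ry)_j=\max\{y_j,0\}+j\max\{-y_j-1,0\}.$$
Near any given point, the second term vanishes for all but finitely many $j$. Hence $R$ is well defined and continuous. Each function $y_j\mapsto y_j-(Ry)_j$ is nondecreasing, so $R$ is pseudocontractive. It is a retraction onto the positive cone, so $R^n=R$. Finally, $\|R(-2e_j)\|=j$ for the $j$th unit vector $e_j$.

Now take $C=H=X\oplus\ell^2$, $T(x,y)=(Wx,Ry)$ and $f\equiv0$. Fix a unit vector $a\in\ell^2$ with positive entries, and put
$$A(x,y)=\big(0,(\langle a,y\rangle-1)a\big).$$
The operator $A$ is monotone, Lipschitz and weakly continuous, so it satisfies (C1). The mapping $T$ satisfies (2) with $m_k=k$ and $\psi_k=\exp(k^{-1/2})-1$. Moreover,
$$\Omega=\{(0,y):y\ge0,\ \langle a,y\rangle=1\}.$$
No power of $T$ is Lipschitz, so the theorems of [1,9–11] do not apply. By Theorem 1, Algorithm 2 with parameters satisfying (C4) converges strongly to $P_\Omega0=(0,a)$.

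For a second example, add a real coordinate on which $T$ acts as multiplication by $-2$ and $A$ acts as zero. The best one-sided Lipschitz constant of $T^{2k}$ is now at least $4^k$, so $T$ is not asymptotically pseudocontractive in the sense of [9]. However, (2) still holds along the odd numbers. By Lemma 5 and Theorem 1, Algorithm 2 with these exponents converges strongly to $(0,a,0)$.

## References

1. Ceng, L.-C.; Shehu, Y.; Yao, J.-C. Modified Mann subgradient-like extragradient rules for variational inequalities and common fixed points involving asymptotically nonexpansive mappings. *Mathematics* **2022**, *10*, 779.
2. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.* **1972**, *35*, 171–174.
3. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metod.* **1976**, *12*, 747–756.
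4. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
5. Reich, S.; Thong, D.V.; Dong, Q.L.; Li, X.H.; Dung, V.T. New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings. *Numer. Algorithms* **2021**, *87*, 527–549.
6. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
7. Peng, J.-W.; Luo, J.-J.; Adamu, A. A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370, **2026**.
8. Uba, M.O. A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems. arXiv:2606.03088, **2026**.
9. Schu, J. Iterative construction of fixed points of asymptotically nonexpansive mappings. *J. Math. Anal. Appl.* **1991**, *158*, 407–413.
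10. Zhou, H. Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces. *Nonlinear Anal.* **2009**, *70*, 3140–3145.
11. Yao, Y.; Postolache, M.; Kang, S.M. Strong convergence of approximated iterations for asymptotically pseudocontractive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 100.
12. Górnicki, J. A fixed point theorem for asymptotically regular mappings. *Colloq. Math.* **1993**, *64*, 55–57.
13. Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **1992**, *75*, 281–295.
14. Xu, H.K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, *66*, 240–256.
15. Martin, R.H. Differential equations on closed subsets of a Banach space. *Trans. Amer. Math. Soc.* **1973**, *179*, 399–414.
16. Katznelson, Y. *An Introduction to Harmonic Analysis*, 3rd ed.; Cambridge University Press: Cambridge, UK, 2004.
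17. Bergelson, V.; del Junco, A.; Lemańczyk, M.; Rosenblatt, J. Rigidity and non-recurrence along sequences. *Ergodic Theory Dynam. Systems* **2014**, *34*, 1464–1502.
18. Eisner, T.; Grivaux, S. Hilbertian Jamison sequences and rigid dynamical systems. *J. Funct. Anal.* **2011**, *261*, 2013–2052.
19. Zhang, Y. Bounded gaps between primes. *Ann. of Math.* **2014**, *179*, 1121–1174.
20. Deimling, K. Zeros of accretive operators. *Manuscripta Math.* **1974**, *13*, 365–374.
21. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, *73*, 591–597.
22. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
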